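# Low-complexity algebras for the secant equation: a short existence proof

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The $\mathscr L^k$QN minimization methods rest on a theorem of Di Fiore, Fanelli and Zellini: for $\mathbf s,\mathbf y\in\mathbb R^n$, some unitary matrix $U$ makes all the quotients $(U^*\mathbf y)_i/(U^*\mathbf s)_i$ positive if and only if $\mathbf s^{\mathrm T}\mathbf y>0$. Their $U$ is a product of two Householder matrices, computable in $O(n)$ operations. We prove all of this in a few lines by working with a residual $\mathbf y-\gamma\mathbf s$ instead of $\mathbf y$. A second short argument shows that, under the same hypothesis, one Householder matrix is enough.

KEY WORDS: quasi-Newton methods; secant equation; matrix algebras; Householder matrices

## 1. INTRODUCTION

In this paper we give a short proof of the existence theorem behind the $\mathscr L^k$QN methods of Reference [1]. At each step these methods take a difference of iterates $\mathbf s\in\mathbb R^n$ and the corresponding difference of gradients $\mathbf y\in\mathbb R^n$. They then require a unitary matrix $U$ of low complexity such that

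$$
(U^*\mathbf s)_i\neq0,\qquad w_i:=\frac{(U^*\mathbf y)_i}{(U^*\mathbf s)_i}>0,\qquad i=1,\dots,n. \tag{1}
$$

Theorem 5.1 of Reference [1] states that (1) can be satisfied exactly when $\mathbf s^{\mathrm T}\mathbf y>0$.

The proof given there prescribes the directions of both $U^*\mathbf s$ and $U^*\mathbf y$, and therefore has two parts. The first is a lemma which carries a pair of directions simultaneously onto another pair with the same angle, by means of two Householder matrices. (The authors credit D. Fasino with suggestions on the use of such matrices.) The second supplies two positive vectors with the required angle, namely $[\varepsilon\ \cdots\ \varepsilon\ 1]^{\mathrm T}$ and $[1\ \varepsilon\ \cdots\ \varepsilon]^{\mathrm T}$. Equating the cosines gives a quadratic equation for $\varepsilon$, with the root

$$
\varepsilon=\frac{\alpha}{1+\sqrt{1-\alpha^2(n-1)+\alpha(n-2)}},\qquad \alpha=\frac{\mathbf s^{\mathrm T}\mathbf y}{\|\mathbf s\|\,\|\mathbf y\|}. \tag{2}
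$$

Adaptive algebras were studied further in References [2–4]. In particular, References [3, 4] use products of Householder matrices to build algebras in which the best approximation of a given symmetric matrix retains its action on prescribed vectors. We know of no proof of the theorem on (1) simpler than that of Reference [1].

Both parts of that proof can be avoided. For any number $\gamma$, set $\mathbf v=\mathbf y-\gamma\mathbf s$. Then

$$
w_i=\gamma+\frac{(U^*\mathbf v)_i}{(U^*\mathbf s)_i}. \tag{3}
$$

So, if $U^*$ sends the single vector $\mathbf v$ to the first coordinate axis, then $w_2=\dots=w_n=\gamma$. The remaining quotient is positive when $\gamma>0$ is small. All that is left is to keep the denominators from vanishing, and no angle has to be matched.

The vector $\mathbf v$ is familiar in optimization. It defines the symmetric rank-one (SR1) update of $\gamma I$, and choosing the scale so that this update is positive definite (p.d.) is a known device [5, 6]. Our contribution is to use it for constructing the algebra.

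In Section 2 we recall how condition (1) arises. In Section 3 we prove the theorem of Reference [1], together with its structure and complexity assertions, without using any cited result. In Section 4, which is not needed for that proof, we strengthen the existence statement from two Householder matrices to one.

## 2. $\mathscr L^k$QN METHODS

Let $\mathbf x_k$ be the iterates of a quasi-Newton method for minimizing $f:\mathbb R^n\to\mathbb R$, and set $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$ and $\mathbf y_k=\nabla f(\mathbf x_{k+1})-\nabla f(\mathbf x_k)$. The $\mathscr L$QN methods of Reference [7] save time and memory by applying the BFGS update to a p.d. matrix $A_k$ in an algebra

$$
\operatorname{sd}U=\{U d(\mathbf z)U^*:\mathbf z\in\mathbb C^n\},
$$

where $U$ is unitary and $d(\mathbf z)=\operatorname{diag}(z_1,\dots,z_n)$.

In the $\mathscr L^k$QN methods, $U$ varies with $k$ so that the algebra contains a p.d. solution of the secant equation $X\mathbf s_{k-1}=\mathbf y_{k-1}$. Condition (1), with $\mathbf s=\mathbf s_{k-1}$ and $\mathbf y=\mathbf y_{k-1}$, provides such a solution, namely $Ud(\mathbf w)U^*$. The inequality $\mathbf s^{\mathrm T}\mathbf y>0$ is enforced by the line search.

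From now on $\mathbf s$ and $\mathbf y$ are arbitrary real vectors, $\|\cdot\|$ is the Euclidean norm and $\mathbf e_1=[1\ 0\ \cdots\ 0]^{\mathrm T}$. A square root counts as one operation.

## 3. CONSTRUCTION OF THE ALGEBRA

**Theorem 3.1** (Di Fiore, Fanelli and Zellini [1])

Let $\mathbf s,\mathbf y\in\mathbb R^n$. A unitary matrix $U$ satisfying (1) exists if and only if $\mathbf s^{\mathrm T}\mathbf y>0$. In that case $U$ can be taken to be a product of at most two real Householder matrices, whose defining vectors are computable in $O(n)$ operations.

For $\mathbf z\in\mathbb R^n\setminus\{\mathbf 0\}$, the Householder matrix $H(\mathbf z)=I-2\mathbf z\mathbf z^{\mathrm T}/\|\mathbf z\|^2$ is symmetric and orthogonal. We set $H(\mathbf 0)=I$. Only the following textbook property is needed.

**Lemma 3.2**

If $\mathbf a,\mathbf b\in\mathbb R^n$ have the same norm, then $H(\mathbf a-\mathbf b)$ maps $\mathbf a$ to $\mathbf b$ and fixes every vector orthogonal to $\mathbf a-\mathbf b$.

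*Proof*

The second assertion follows from the definition. In particular, the matrix fixes $\mathbf a+\mathbf b$. It also maps $\mathbf a-\mathbf b$ to $\mathbf b-\mathbf a$. Adding gives the first assertion. □

*Proof of Theorem 3.1*

If (1) holds, then $\mathbf s^{\mathrm T}\mathbf y=\sum_i w_i|(U^*\mathbf s)_i|^2>0$.

Conversely, let $\mathbf s^{\mathrm T}\mathbf y>0$. If $\mathbf y$ is a multiple of $\mathbf s$, then it is a positive multiple, and the Householder matrix mapping $\mathbf s$ to $(\|\mathbf s\|/\sqrt n)[1\ \cdots\ 1]^{\mathrm T}$ satisfies (1). Otherwise set

$$
\gamma=\frac{\mathbf s^{\mathrm T}\mathbf y}{2\|\mathbf s\|^2},\qquad \mathbf v=\mathbf y-\gamma\mathbf s,
$$

so that $\mathbf s^{\mathrm T}\mathbf v=\frac12\mathbf s^{\mathrm T}\mathbf y>0$ and $\mathbf s$ is not parallel to $\mathbf v$.

The matrix $H_1=H(\mathbf v-\|\mathbf v\|\mathbf e_1)$ maps $\mathbf v$ to $\|\mathbf v\|\mathbf e_1$. Hence $\mathbf t=H_1\mathbf s$ has $t_1=\mathbf s^{\mathrm T}\mathbf v/\|\mathbf v\|>0$ and is not parallel to $\mathbf e_1$. Let $\delta>0$ be the root mean square of $t_2,\dots,t_n$, and let $\mathbf r=[t_1\ \delta\ \cdots\ \delta]^{\mathrm T}$. Since $\mathbf r$ and $\mathbf t$ have the same norm and the same first entry, $H_2=H(\mathbf t-\mathbf r)$ maps $\mathbf t$ to $\mathbf r$ and fixes $\mathbf e_1$. Thus, for $U^*=H_2H_1$,

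$$
U^*\mathbf s=\mathbf r,\qquad U^*\mathbf y=\gamma\mathbf r+\|\mathbf v\|\mathbf e_1. \tag{4}
$$

Both vectors have positive entries, which proves (1). The construction uses a fixed number of inner products and vector updates, so it costs $O(n)$ operations. □

The matrix $U$ can also be stored and applied to a vector at cost $O(n)$. Hence the time and memory bounds in Section 5 of Reference [1] are unchanged.

When $\mathbf s$ and $\mathbf y$ are not parallel, (4) also identifies the resulting secant matrix. We have $U\mathbf e_1=\mathbf v/\|\mathbf v\|$, $w_1=\gamma+\|\mathbf v\|^2/\mathbf s^{\mathrm T}\mathbf v$ and $w_2=\dots=w_n=\gamma$. Therefore

$$
Ud(\mathbf w)U^*=\gamma I+\frac{\mathbf v\mathbf v^{\mathrm T}}{\mathbf s^{\mathrm T}\mathbf v},
$$

which is the SR1 update of $\gamma I$.

Since $\mathbf s^{\mathrm T}\mathbf v=\gamma\|\mathbf s\|^2$ and $\|\mathbf v\|^2=\|\mathbf y\|^2-3\gamma^2\|\mathbf s\|^2$, the spectral condition number of this matrix is $w_1/\gamma=4/\alpha^2-2$, which does not depend on $n$. The eigenvalues obtained in Reference [1] are proportional to $\varepsilon^{-1},1,\dots,1,\varepsilon$. By (2), the corresponding condition number $\varepsilon^{-2}$ is at least $(n-1)(1-\alpha)/\alpha$. We make no claim about the effect of this difference on the speed of the minimization methods.

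## 4. AN ALTERNATIVE CONSTRUCTION WITH ONE HOUSEHOLDER MATRIX

In this section we use (3) in another way. For $\gamma>0$, the entry $(U^*\mathbf v)_i$ need not vanish: it may instead have the same sign as $(U^*\mathbf s)_i$. A single reflection that fixes $\mathbf v$ can arrange this for all $i\geqslant2$. We have not met the resulting statement in the literature.

**Theorem 4.1**

If $\mathbf s,\mathbf y\in\mathbb R^n$ and $\mathbf s^{\mathrm T}\mathbf y>0$, then (1) is satisfied by a real Householder matrix $U$.

*Proof*

Set $\delta=\mathbf s^{\mathrm T}\mathbf y/(n\|\mathbf y\|)$, so that $0<\delta\leqslant\|\mathbf s\|/n$. Choose a real $\rho$ with $\rho^2+(n-1)\delta^2=\|\mathbf s\|^2$ and $\rho y_1\leqslant0$. Let $R$ be the finite set of vectors $[\rho\ \ {\pm\delta}\ \cdots\ {\pm\delta}]^{\mathrm T}$, with all choices of signs. Every $\mathbf q\in R$ has norm $\|\mathbf s\|$ and satisfies

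$$
\sum_{i\geqslant2}q_ix_i\leqslant(n-1)\delta\|\mathbf y\|<\mathbf s^{\mathrm T}\mathbf y\qquad\text{whenever }\|\mathbf x\|=\|\mathbf y\|. \tag{5}
$$

Taking $\mathbf x=\mathbf y$ and using $\rho y_1\leqslant0$, we get $(\mathbf s-\mathbf q)^{\mathrm T}\mathbf y>0$. In particular $\mathbf q\neq\mathbf s$, so $(\mathbf s-\mathbf q)^{\mathrm T}\mathbf s=\frac12\|\mathbf s-\mathbf q\|^2>0$. Therefore

$$
\gamma:=\min_{\mathbf q\in R}\frac{(\mathbf s-\mathbf q)^{\mathrm T}\mathbf y}{(\mathbf s-\mathbf q)^{\mathrm T}\mathbf s}>0. \tag{6}
$$

Let $\mathbf r\in R$ attain the minimum, and set $\mathbf v=\mathbf y-\gamma\mathbf s$. Clearing denominators in (6) gives

$$
\mathbf q^{\mathrm T}\mathbf v\leqslant\mathbf s^{\mathrm T}\mathbf v=\mathbf r^{\mathrm T}\mathbf v\qquad\text{for all }\mathbf q\in R. \tag{7}
$$

For $i\geqslant2$, take as $\mathbf q$ the vector $\mathbf r$ with the sign of its $i$th entry reversed. This yields $r_iv_i\geqslant0$.

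By Lemma 3.2 and the equality in (7), $U=U^*=H(\mathbf s-\mathbf r)$ maps $\mathbf s$ to $\mathbf r$ and fixes $\mathbf v$. It therefore maps $\mathbf y$ to $\mathbf x=\gamma\mathbf r+\mathbf v$, and $r_ix_i\geqslant\gamma\delta^2>0$ for $i\geqslant2$. Finally, $\|\mathbf x\|=\|\mathbf y\|$ and $\mathbf r^{\mathrm T}\mathbf x=\mathbf s^{\mathrm T}\mathbf y$, so (5) gives $r_1x_1>0$ as well. □

The number of factors cannot be lowered further, since $U=I$ violates (1) whenever $s_iy_i\leqslant0$ for some $i$.

The vector $\mathbf r$ can also be found in $O(n)$ operations and comparisons. Consider

$$
F(\tau)=\min_{\mathbf q\in R}(\mathbf s-\mathbf q)^{\mathrm T}(\mathbf y-\tau\mathbf s)
=\mathbf s^{\mathrm T}(\mathbf y-\tau\mathbf s)-\rho(y_1-\tau s_1)-\delta\sum_{i\geqslant2}|y_i-\tau s_i|.
$$

This function is strictly decreasing, being the minimum of finitely many strictly decreasing functions. By (7), $F(\gamma)=0$. We locate this zero by a median search of the kind used in Reference [8], relying on the fact that a median of $m$ numbers can be found in $O(m)$ steps [9].

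Keep an open interval containing $\gamma$, initially $\mathbb R$, and a list of the terms $|y_i-\tau s_i|$ with $s_i\ne0$ whose breakpoints $y_i/s_i$ lie in it. All other terms of $F$ are affine on the interval, and only their sum is stored. Evaluate $F$ at a median of the listed breakpoints. Either this point is $\gamma$, or the sign of $F$ tells on which side $\gamma$ lies, and cutting the interval there removes at least half of the list. When the list is empty, one linear equation gives $\gamma$.

Each round costs time proportional to the length of the list, so the total cost is $O(n)$. Finally, set $r_1=\rho$ and, for $i\geqslant2$, set $r_i=\delta$ if $y_i\geqslant\gamma s_i$ and $r_i=-\delta$ otherwise. Then $(\mathbf s-\mathbf r)^{\mathrm T}(\mathbf y-\gamma\mathbf s)=F(\gamma)=0$, so $\mathbf r$ attains the minimum in (6).
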